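# Weighted sign tests are minimax up to logarithms for space-time quantile regression with independent errors and arbitrary informative missingness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile models for monitoring networks usually assume that the gaps in a record are unrelated to the values that went unrecorded. We remove this assumption. The set of observed readings may depend in any way on all the readings, and is only known to belong to a given family of patterns. Errors are independent, possibly heteroscedastic, and have distribution functions that grow at least linearly at the target quantile. For every design on a cube and every family of patterns, we determine the minimax sup-norm risk over Hölder and Sobolev balls, up to logarithmic factors. The risk is given by an optimised Rademacher complexity of the family, and is attained by inverting weighted sign tests. The resulting confidence bands are valid in finite samples under every missingness mechanism. They can match any other band with this property, on all patterns at once, up to a logarithmic factor. An analogous minimax result holds for semiparametric models with a fixed basis, with a further factor equal to the square root of the dimension. The lower bounds rest on a new coupling theorem for product measures.

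## KEYWORDS

Missing not at random, Spatio-temporal data, Minimax lower bounds, Confidence bands, Coupling

## 1. Introduction

This work concerns spatio-temporal data whose gaps may have been caused by the values that are missing. Instruments can fail in extreme conditions, and suspicious stretches of a record can be invalidated after inspection. There is also evidence that some air quality monitors are switched off when high pollution is expected (Mu et al. [2021]). Such gaps matter most for the upper quantiles on which environmental studies focus.

Di Battista et al. (2025) propose a penalised space-time quantile model designed to accommodate missing data, building on Arnone et al. (2023). Their asymptotic theory takes the censoring to be non-informative. Their simulations compare scattered gaps with gaps that cover whole regions, and find the latter harder. This raises two questions. What can be learnt when the censoring is informative? And how does the answer depend on the shape of the gaps?

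The literature offers partial answers. Without ignorability in the sense of Rubin (1976), the classical bounds on a quantile depend on the fraction of missing values, and do not shrink with the sample size (Manski [2003]). Ma et al. (2024, 2026) obtain minimax results for estimation and confidence intervals when an ignorable mechanism is contaminated by a non-ignorable one. These theories treat missingness unit by unit, and do not exploit the arrangement of the gaps across units. Bastian and Kutta (2026) develop simultaneous inference for partially observed pollution series, but do not address the minimax question studied here.

Another line of work shows that a simple selection cannot create much bias. Weiss (1971) and Kamae (1973) characterise, through zero entropy, the selections that preserve normal sequences. Berk et al. (2013) and Russo and Zou (2016) control the effect of selection on given statistics, through a maximum over the possible selections or through their information content. These results do not say whether the bias could be detected and removed by a cleverer procedure.

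We show that, up to logarithmic factors, it cannot. We associate with any family of patterns a number, its *selection width*, which measures the smallest worst-case error of a weighted average of signs. We prove that it also governs the error of the best possible estimator. Specifically, a change of the quantile field that lies a logarithmic factor below this width can be concealed almost perfectly. The observed pattern and values then look like data from the unchanged field, with entries missing completely at random. No symmetry or product structure is required of the family. Independence of the errors, which Di Battista et al. (2025) also use, is assumed throughout.

Section 2 sets out the model and defines the selection width. Section 3 constructs the confidence sets. Section 4 states the main results, and Section 5 derives explicit rates for sensor outages. Section 6 discusses limitations. All proofs are in Appendix A.

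## 2. Mathematical framework

Let $z_1,\dots,z_N\in[0,1]^d$ be the fixed locations of $N\ge 20$ scheduled readings. For $n$ stations and $m$ time instants, $d=3$ and $N=nm$. Fix $\alpha\in(0,1)$ and write

$$Y_i=Q_i+\varepsilon_i,\qquad i=1,\dots,N,$$

where $Q_i$ is the $\alpha$-quantile of $Y_i$.

**Assumption 1.** *The errors are independent. Their distribution functions satisfy $\Pi_i(0)=\alpha$ and $|\Pi_i(t)-\alpha|\ge\pi_-\min(|t|,1)$ for all $t$, where $\pi_->0$ is fixed.*

The lower bounds use only i.i.d. errors with one known density $\pi_0$. This may be any positive density with Lipschitz logarithm that satisfies Assumption 1. We take $\pi_-$ small enough for such a density to exist; the asymmetric Laplace density is an example.

A *pattern* is a set $O\subset\{1,\dots,N\}$ of observed indices, and the data are $(O,(Y_i)_{i\in O})$. A *mechanism* is an arbitrary conditional distribution of $O$ given the whole vector $Y$. Given a non-empty family $\mathcal O$ of patterns, an $\mathcal O$-*mechanism* is one that takes values in $\mathcal O$.

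### 2.1. Models for the quantiles

**Model F.** Here $Q_i=f(z_i)$ with $f\in\mathcal F$, and the loss is the sup-norm on $[0,1]^d$. The class $\mathcal F$ is a centred ball of fixed radius in the Hölder space $C^s$, $s>0$, or in the Sobolev space $H^k$ with integer $k>d/2$. In the second case we set $s=k-d/2$. The penalty of Di Battista et al. (2025) corresponds to $k=2$ and $d=3$.

**Model L.** Here $Q$ belongs to a subspace $\mathcal V\subset\mathbb R^N$ of dimension $D\ge1$, and $\|Q\|_\infty\le1$. The loss is any seminorm $\|\cdot\|_*$ on $\mathcal V$. This covers the model $Q_i=x_i^\top\beta+f(z_i)$ with $f$ expanded in a fixed basis, which is the setting of the asymptotic theory in Di Battista et al. (2025). The loss may be the error in a single identified coefficient.

The minimax risk $\mathcal R(\mathcal O)$ is the infimum of the numbers $t$ for which some estimator has loss at most $t$ with probability at least $3/4$. This must hold for all quantiles in the model, all errors satisfying Assumption 1, and all $\mathcal O$-mechanisms.

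Constants $c,C>0$ depend only on $\alpha,\pi_-,\pi_0,d$ and $\mathcal F$. They never depend on $N$, the design, $\mathcal O$ or $\mathcal V$.

### 2.2. The selection width

Let $\sigma$ be a vector of $N$ independent fair signs. Given $g\in\mathbb R^N$, a *system of weights for* $g$ is a collection of vectors $(a_O)_{O\in\mathcal O}$ such that

$$a_{O,i}=0\ \text{ if } i\notin O \text{ or } g_i=0,\qquad a_{O,i}\,g_i\ge0,\qquad \langle a_O,g\rangle=1 .$$

The selection width of $g$ is the value of the convex problem

$$\omega(g)=\min_{(a_O)}\ \mathbb E\max_{O\in\mathcal O}|\langle a_O,\sigma\rangle|, \tag{1}$$

with $\omega(g)=\infty$ if no system of weights exists. It depends on $g$ only through $(|g_i|)_i$, and $\omega(tg)=\omega(g)/t$ for $t>0$. By Khintchine's inequality $\mathbb E|\langle a,\sigma\rangle|\ge\|a\|_2/\sqrt2$ (Szarek [1976]), optimal weights satisfy

$$\|a_O\|_2\le\sqrt2\,\omega(g). \tag{2}$$

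For a cube $B$, let $1_B$ be the indicator vector of $\{i:z_i\in B\}$. Weights for $1_B$ are probability vectors on the observed sites in $B$. Let $\mathcal B_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, and let $j_N$ be the least $j$ with $2^{jd}>N$. Define

$$\omega_j=\max_{B\in\mathcal B_j}\min\{1,\omega(1_B)\},\qquad r_F(\mathcal O)=\min_{0\le j\le j_N}\big(2^{-js}+\omega_j\big), \tag{3}$$

$$r_L(\mathcal O)=\sup\{\|g\|_*:\ g\in\mathcal V,\ \|g\|_\infty\le1,\ \omega(g)\ge1\}. \tag{4}$$

Both quantities are determined before any response is observed.

## 3. Estimation procedure

We invert sign tests at several scales, following the approach of Dümbgen and Johns (2004) and Davies et al. (2009). The difference is that the weights depend on the pattern, and are calibrated against its selection. For a candidate quantile vector $Q'$, and optimal weights for $g$, set

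$$T_g(Q')=\sum_{i\in O}a_{O,i}\big(\mathbb 1\{Y_i\le Q_i'\}-\alpha\big).$$

In Model F there is no need to commit to one family. Fix in advance a list of non-empty families $\mathcal O_1,\dots,\mathcal O_H$ and a level $\gamma\in(0,1)$, and put

$$\tau=1+2\sqrt{\log\big(3HN(j_N+1)/\gamma\big)}.$$

Let $\mathcal C$ be the set of all $f'\in\mathcal F$ that satisfy

$$\big|T_{1_B}\big((f'(z_i))_i\big)\big|\le\tau\,\omega(1_B) \tag{5}$$

for every listed family that contains $O$, and every dyadic cube $B$ of level at most $j_N$ with $\omega(1_B)<\infty$. The weights and widths in (5) are those of the family in question. The pointwise envelope of $\mathcal C$ is a confidence band, whose maximal width is the sup-norm diameter of $\mathcal C$.

**Proposition 3.1.** *In Model F, under Assumption 1 and for every mechanism, with probability at least $1-\gamma$,*

$$f\in\mathcal C\qquad\text{and}\qquad \operatorname{diam}\mathcal C\le C\tau\min_{h:\,O\in\mathcal O_h}r_F(\mathcal O_h).$$

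The proof is in Appendix A.1. The minimum over an empty set is infinite. Coverage does not require $O$ to belong to any of the listed families.

**Proposition 3.2.** *In Model L, $\mathcal R(\mathcal O)\le C\sqrt{D\log N}\;r_L(\mathcal O)$. The bound is attained by inverting finitely many statistics $T_g$.*

The proof is in Appendix A.2.

## 4. Minimax properties

Our main result is that no other procedure does substantially better.

**Theorem 4.1.** *For every design and every non-empty family $\mathcal O$,*

$$\frac{c\,r_F(\mathcal O)}{\log^3N}\le\mathcal R(\mathcal O)\le C\sqrt{\log N}\;r_F(\mathcal O)\qquad\text{in Model F},$$

$$\frac{c\,r_L(\mathcal O)}{\log^3N}\le\mathcal R(\mathcal O)\le C\sqrt{D\log N}\;r_L(\mathcal O)\qquad\text{in Model L}.$$

*The lower bounds hold even if the errors are known to be i.i.d. with density $\pi_0$.*

The next result involves no prescribed family, and compares procedures on each pattern separately.

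**Theorem 4.2.** *In Model F, let $\mathcal C'\subset\mathcal F$ be any confidence set with coverage at least $0.95$ for all $f\in\mathcal F$ and all mechanisms, when the errors are i.i.d. with density $\pi_0$. Let $w(O)$ be the median of its diameter under these errors, when $f=0$ and the pattern is fixed at $O$. Then there is a list of at most $C\log N$ families for which the set $\mathcal C$ of Section 3 satisfies*

$$\mathbb P\big(f\in\mathcal C,\ \operatorname{diam}\mathcal C\le C(\log N)^{7/2}\,w(O)\big)\ge0.95$$

*for all $f\in\mathcal F$, all errors satisfying Assumption 1, and all mechanisms.*

Both theorems are proved in Appendix A.3, from the following statement.

**Proposition 4.3.** *Let $\|g\|_\infty\le1$ and $\omega(g)\ge1$. Let $|\Delta_i|\le c|g_i|/\log^3N$ for all $i$, with $c$ small enough, and let the errors be i.i.d. with density $\pi_0$. Then there are two $\mathcal O$-mechanisms, the first independent of $Y$, with the following property. The law of the data under $Q=0$ and the first mechanism is within total variation distance $1/10$ of their law under $Q=\Delta$ and the second.*

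The proof is in Appendix A.4. Convex duality, in the manner of Strassen (1965), gives a selection that shifts the *means* of the observed signs. This is not sufficient, since the selection could leave traces in their joint distribution. The next theorem removes those traces.

For $v\in[-1,1]^N$, let $P_v$ be the law of $N$ independent signs with means $v_i$. Call a random vector $U$ *sub-Gaussian* if $\mathbb E\exp\langle\lambda,U-\mathbb EU\rangle\le\exp(\|\lambda\|_2^2/2)$ for all $\lambda\in\mathbb R^N$.

**Theorem 4.4.** *For every $N\ge20$ there is a number $\kappa$, with $(3000\lceil\log N\rceil^3)^{-1}\le\kappa\le1/100$, such that the following holds. Let $U\in[0,1]^N$ be a sub-Gaussian vector with finitely many values and mean $u$. Then $U$ can be coupled with sign vectors $S^0,S^1$ so that*

1. *$S^0$ has law $P_0$ and is independent of $U$;*
2. *$S^0_i=S^1_i$ whenever $U_i=0$;*
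3. *the law of $S^1$ is within total variation distance $1/N$ of $P_{\kappa u}$.*

The proof, in Appendix A.5, uses several known ideas. It decomposes the law of $U$ by the information bottleneck of Tishby et al. (1999). The link between this optimisation and strong data processing inequalities is due to Anantharam et al. (2013), and the tensorisation of such inequalities goes back to Ahlswede and Gács (1976). Decompositions of measures at small entropy cost also appear in Austin (2020) and Eldan (2020). The new step combines these tools with a sequential thinning that preserves the law of the null coordinates, and iterates the result.

The theorem is related in spirit to the convexity problem of Talagrand (1995), for which Hua et al. (2026) represent sub-Gaussian vectors as sums of several Gaussian vectors. Here exactly two product measures are available, and they must agree on a given random set.

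## 5. Missing data patterns in monitoring networks

Consider Model F with $d=3$. Place $n=4^a$ stations at the centres of a dyadic grid of squares, and $m=2^b$ time instants at the centres of a dyadic grid of intervals. Put $h_0=N^{-1/(2s+3)}$.

An *outage* is a run of at most $\ell$ consecutive readings at one station. Let $\mathcal O_{K,\ell}$ consist of the patterns whose missing set is a union of at most $K$ outages. The missing fraction is then at most $p=K\ell/N$.

**Proposition 5.1.** *Suppose that $n^{-1/2}\le h_0$, that $\ell\ge1$ is a power of two with $\ell\le mh_0$, and that $0<p\le1$. Then*

$$c\,r_*\le r_F(\mathcal O_{K,\ell})\le C\sqrt{\log N}\,r_*,\qquad r_*=N^{-\frac{s}{2s+3}}+p^{\frac s3}+\Big(\frac p{\sqrt\ell}\Big)^{\frac s{s+3}}.$$

The proof is in Appendix A.6. By Theorem 4.1, $r_*$ is the minimax rate up to logarithms. The first two terms, due to noise and to an unobserved region, already arise for a fixed pattern. The third is the price of informative missingness. In this term an outage of length $\ell$ counts as only $\sqrt\ell$ isolated missing values, and the term is dominated by the second once $\ell\ge p^{-2s/3}$. At a given missing fraction, scattered gaps are therefore the more dangerous ones.

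Suppose instead that the missing set is a union of $K\ge1$ axis-parallel space-time boxes. There are at most $(N^6+1)^K$ such patterns, and we may list each as its own family. At a fixed level $\gamma$, Proposition 3.1 then gives a band of width at most $C\sqrt{K\log N}\,r_F(\{O\})$. Here $r_F(\{O\})$ is the rate for the fixed design $O$. With few boxes, assuming non-informative censoring thus gains only logarithmic factors.

## 6. Discussion

For independent errors, the cost of informative missingness is determined, up to logarithms, by a convex functional of the possible patterns. Its computation requires no model for the mechanism.

Several questions remain open. We have not optimised the logarithmic factors, nor the factor $\sqrt D$ in Model L. Covariates are treated only with a finite basis. Problem (1) can be very large, although any system of weights, together with an upper bound on its objective, can be used in (5) without affecting coverage. The lower bounds allow the mechanism to inspect the entire record, so mechanisms that cannot look ahead may permit faster rates. Finally, the advantage of long outages relies on independence, and can be expected to shrink when errors are correlated over comparable time spans.

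## Appendix A. Proofs

### A.1. Proof of Proposition 3.1

**Lemma A.1.** *Let $(a_O)$ be optimal weights for $g$. Fix $t\in\mathbb R^N$ and put $Z_i=\mathbb 1\{\varepsilon_i\le t_i\}$. For $x>0$, with probability at least $1-e^{-x}$,*

$$\max_{O\in\mathcal O}|\langle a_O,Z-\mathbb EZ\rangle|\le(1+2\sqrt x)\,\omega(g).$$

*Proof.* Let $Z'$ be an independent copy of $Z$. By symmetrisation, the mean of the left side is at most $\mathbb E\,\Gamma(Z-Z')$, where $\Gamma(y)=\mathbb E\max_O|\sum_ia_{O,i}\sigma_iy_i|$. The function $\Gamma$ is convex and equals $\omega(g)$ at the vertices of $[-1,1]^N$. So the mean is at most $\omega(g)$.

The left side is convex in $Z$, with Lipschitz constant at most $\sqrt2\,\omega(g)$ by (2). A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $y$ with probability at most $e^{-y^2/2}$ (Boucheron et al. [2013], Theorem 6.10). Take $y=\sqrt{2x}$. ∎

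For each listed family and each cube with $\omega(1_B)<\infty$, set $t_B=3\tau\omega(1_B)/\pi_-$. Apply Lemma A.1 with the three constant threshold vectors $0$ and $\pm t_B$. Each level has at most $N$ non-empty cubes. Hence, with probability at least $1-\gamma$, all these deviations are at most $\tau\omega(1_B)$. This event involves only the errors, so its probability does not depend on the mechanism. We work on it from now on.

The threshold $0$ shows that $f\in\mathcal C$. Take $f'\in\mathcal C$, put $\psi=f'-f$, and fix a listed family containing $O$. Suppose that $t_B\le1$ and $\psi\ge t_B$ throughout $B$. By monotonicity and Assumption 1, the statistic in (5) is then at least

$$\pi_-t_B-\tau\omega(1_B)=2\tau\omega(1_B),$$

which contradicts (5). The case $\psi\le-t_B$ is symmetric. By continuity, $B$ contains a point where $|\psi|\le t_B$. If instead $t_B>1$ or $\omega(1_B)=\infty$, we use the bound $\|\psi\|_\infty\le C$. In all cases, every $B\in\mathcal B_j$ contains a point where $|\psi|\le C\tau\omega_j$.

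On any cube $B'$ of side $h$, the function $\psi$ is uniformly within $Ch^s$ of a polynomial $P$ of bounded degree. This is Taylor's theorem in the Hölder case, and the Bramble–Hilbert lemma in the Sobolev case. By equivalence of norms on polynomials, there is a constant $j_*$ such that $P$ oscillates by at most $\frac12\sup_{B'}|P|$ on each dyadic subcube $j_*$ levels below $B'$.

For $j\ge j_*$, take $B'\in\mathcal B_{j-j_*}$ and use the subcube on which $|P|$ attains its supremum. This gives $\sup_{B'}|P|\le C(\tau\omega_j+2^{-js})$, and hence

$$\|\psi\|_\infty\le C(\tau\omega_j+2^{-js}).$$

For $j<j_*$ this bound is trivial. Minimising over $j$ and over the families concludes the proof. ∎

### A.2. Proof of Proposition 3.2

Take a maximal $1/N$-separated subset, in sup-norm, of $\{g\in\mathcal V:\|g\|_\infty\le1,\ \omega(g)<1\}$. It has at most $(2N+1)^D$ elements. Replace each element $g'$ by the vector $\tilde g$ with entries

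$$\tilde g_i=\operatorname{sign}(g'_i)\,(|g'_i|-1/N)_+,$$

and call the resulting set $\mathcal G$.

We claim that $\omega(\tilde g)\le2$. By (2), optimal weights for $g'$ have $\|a_O\|_1\le\sqrt{2N}$, so $\langle a_O,\tilde g\rangle\ge1/2$. Restricting them to the support of $\tilde g$ does not increase the objective in (1), by Jensen's inequality. Renormalising at most doubles it.

Set $\tau'=1+2\sqrt{\log(8(2N+1)^D)}$ and $A=10\tau'/\pi_-\ge2$. The estimator is any $Q'$ in the model with $|T_{\tilde g}(Q')|\le2\tau'$ for all $\tilde g\in\mathcal G$, or zero if there is none. Apply Lemma A.1 to each $\tilde g$, with thresholds $0$ and $A\tilde g$. With probability at least $3/4$, all deviations are at most $2\tau'$, and then the true $Q$ passes all the tests.

On this event, suppose that $\|Q'-Q\|_*>A\,r_L$. The vector $g=(Q'-Q)/A$ has $\|g\|_\infty\le1$ and $\|g\|_*>r_L$, so $\omega(g)<1$ by (4). Choose $g'$ within $1/N$ of $g$. On the support of the corresponding $\tilde g$, the entry $Q'_i-Q_i$ has the sign of $\tilde g_i$, and $A|\tilde g_i|\le|Q_i'-Q_i|\le2$. By monotonicity and Assumption 1,

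$$T_{\tilde g}(Q')\ge T_{\tilde g}(Q+A\tilde g)\ge\pi_-A/2-2\tau'=3\tau'.$$

So $Q'$ fails a test. The loss is therefore at most $A\,r_L\le C\sqrt{D\log N}\,r_L$. ∎

### A.3. Proof of Theorems 4.1 and 4.2

The upper bounds in Theorem 4.1 follow from Proposition 3.1, with $H=1$ and $\gamma=1/4$, and from Proposition 3.2.

For the lower bound in Model L, choose $g$ as in (4) with $\|g\|_*\ge r_L/2$, and set $\Delta=cg/\log^3N$. An estimator cannot be at distance less than $\|\Delta\|_*/2$ from both $0$ and $\Delta$. By Proposition 4.3, it cannot achieve this accuracy with probability $3/4$ under both laws, because $3/4+3/4-1/10>1$.

In Model F, let $j$ be the least level with $\omega_j\ge2^{-js}$. It exists and is at most $j_N$, because $\mathcal B_{j_N}$ contains a cube without sites. We have $r_F\le2^{1+s}2^{-js}$: use level $j-1$ in (3) if $j\ge1$, and $r_F\le2$ otherwise.

Choose $B\in\mathcal B_j$ with $\omega(1_B)\ge2^{-js}$. Then $g=2^{-js}1_B$ satisfies $\omega(g)\ge1$. Let $\phi_B$ be a fixed smooth bump with values in $[0,1]$ and maximum one, rescaled to have support inside $B$. For small $c$, the function $f_1=c\,2^{-js}\phi_B/\log^3N$ belongs to $\mathcal F$, and

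$$\|f_1\|_\infty\ge c\,r_F(\mathcal O)/\log^3N. \tag{6}$$

Proposition 4.3 applies with $\Delta_i=f_1(z_i)$, and the same two-point argument proves Theorem 4.1.

For Theorem 4.2, let $\mathcal O^t=\{O:w(O)\le t\}$, and suppose that this family is non-empty. Construct $f_1$ and the two mechanisms for $\mathcal O^t$. Under $f=0$ and the first mechanism, the pattern is independent of $Y$ and lies in $\mathcal O^t$. So $\operatorname{diam}\mathcal C'\le t$ with probability at least $1/2$. Under this same law, $\mathcal C'$ contains $0$ with probability at least $0.95$, and $f_1$ with probability at least $0.95-0.1$. The three events intersect, so (6) gives

$$r_F(\mathcal O^t)\le C\,t\log^3N. \tag{7}$$

By (2), we always have $r_F\ge(2N)^{-1/2}$. Thus $cN^{-1/2}/\log^3N\le w(O)\le\operatorname{diam}\mathcal F$ for every $O$. List the non-empty families $\mathcal O^t$ with $t$ an integer power of two and $t\le2\operatorname{diam}\mathcal F$. There are at most $C\log N$ of them, and every $O$ belongs to one with $t\le2w(O)$. Proposition 3.1 with $\gamma=0.05$, together with (7), completes the proof. ∎

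### A.4. Proof of Proposition 4.3

Put $b_i=|g_i|/6$.

**Lemma A.2.** *If $\|g\|_\infty\le1$ and $\omega(g)\ge1$, there are a random pattern $O\in\mathcal O$ and a sub-Gaussian vector $U=U(O)\in[0,1]^N$ that vanishes on $O$ and satisfies $\|\mathbb EU-b/2\|_2\le1/2$.*

*Proof.* We may assume that $g\ge0$. We first show that, whenever $a_{O,i}\le0$ for all $O\in\mathcal O$ and $i\notin O$,

$$\mathbb E\max_{O\in\mathcal O}\big\{\langle a_O,\sigma-b\rangle+\|a_O\|_2\big\}\ge0. \tag{8}$$

We use the contraction inequality with offsets (Meir and Zhang [2003], Lemma 5). It states that, for 1-Lipschitz functions $\varphi_i$ and any numbers $c_O$,

$$\mathbb E\max_O\Big\{c_O+\sum_i\sigma_i\varphi_i(a_{O,i})\Big\}\le\mathbb E\max_O\Big\{c_O+\sum_i\sigma_ia_{O,i}\Big\}.$$

Suppose that (8) fails. Replace $a_{O,i}$ by $(a_{O,i})_+\mathbb 1\{g_i>0\}$. The offsets $\|a_O\|_2-\langle a_O,b\rangle$ do not increase, so (8) still fails, by contraction. Each $a_O$ is now non-negative and supported on $O$.

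Jensen's inequality gives $\|a_O\|_2<s_O:=\langle a_O,b\rangle$ for every $O$. Rescale all the vectors by a common factor so that $\min_Os_O=s_{O_1}=1$. Put $\bar a_O=a_O/s_O$ and

$$Z=\max_Os_O\big(\langle\bar a_O,\sigma\rangle-1\big),$$

so that $\mathbb EZ<0$. We have

$$Z_+\ge\big(\max_O\langle\bar a_O,\sigma\rangle-1\big)_+,\qquad Z_-\le1+|\langle\bar a_{O_1},\sigma\rangle| .$$

Since $\|\bar a_{O_1}\|_2<1$, it follows that $\mathbb EZ_+<\mathbb EZ_-\le2$. Hence $\mathbb E(\max_O\langle\bar a_O,\sigma\rangle)_+<3$, and by symmetry $\mathbb E\max_O|\langle\bar a_O,\sigma\rangle|<6$. But $(\bar a_O/6)$ is a system of weights for $g$, so $\omega(g)<1$. This contradiction proves (8).

The left side of (8) is the maximum, over conditional laws of $O$ given $\sigma$, of $\mathbb E\{\langle a_O,\sigma-b\rangle+\|a_O\|_2\}$. This expression is linear in the conditional law and convex in $(a_O)$. Restrict the vectors to $[-1,1]^N$ and apply the minimax theorem. We obtain one conditional law for which the expression is non-negative for all admissible $(a_O)$.

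Write $W=\mathbb E[\sigma\mid O]$. Taking all but one of the vectors to be zero, and using homogeneity, we find that for each $O$ of positive probability

$$\langle a,W-b\rangle+\|a\|_2\ge0\qquad\text{whenever } a_i\le0 \text{ for } i\notin O. \tag{9}$$

Define $U_i=\frac12(b_i-W_i)_+\mathbb 1\{i\notin O\}\in[0,1]$ and $R=W-b+2U$. The vector $a=-R$ is admissible in (9), and $\langle R,W-b\rangle=\|R\|_2^2$. Therefore $\|R\|_2\le1$.

Now $U=(b-W+R)/2$ and $\mathbb EW=0$, which gives the bound on $\mathbb EU$. The vector $W$ is sub-Gaussian by Jensen's inequality, and $R$ is sub-Gaussian by Hoeffding's lemma. By the Cauchy–Schwarz inequality, so is $U$. ∎

Apply Theorem 4.4 to this $U$, drawing $(S^0,S^1)$ conditionally independently of $O$ given $U$. Then $S^0$ is independent of $O$, and $S^0=S^1$ on $O$. Put $v=\kappa b/2$. By Pinsker's inequality and (10) below, $P_{\kappa\mathbb EU}$ is within distance $\kappa/2$ of $P_v$. So the law of $S^1$ is within $1/N+\kappa/2\le1/10$ of $P_v$.

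Define

$$q_{i,\pm}(y)=\pi_0(y)\pm\frac{\pi_0(y-\Delta_i)-\pi_0(y)}{v_i},$$

with $q_{i,\pm}=\pi_0$ if $v_i=0$. Since $\log\pi_0$ is Lipschitz, we have $|\pi_0(y-\Delta_i)/\pi_0(y)-1|\le v_i$ when the constant $c$ in the proposition is small. So the $q_{i,\pm}$ are probability densities.

Draw variables $Y_{i,\pm}\sim q_{i,\pm}$, independently of each other and of everything else. Set $Y^0_i=Y_{i,S^0_i}$ and $Y^1_i=Y_{i,S^1_i}$. Then $Y^0$ is i.i.d. with density $\pi_0$ and independent of $O$; this defines the first mechanism. Moreover, $Y^0=Y^1$ on $O$.

If $S^1$ had law exactly $P_v$, the variables $Y_i^1$ would be independent with densities $\pi_0(\cdot-\Delta_i)$. The law of $Y^1$ is thus within $1/10$ of this product law. Take as the second mechanism the conditional law of $O$ given $Y^1$. Applying the same mechanism to two laws does not increase their total variation distance, and the proposition follows. ∎

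### A.5. Proof of Theorem 4.4

Write KL for the Kullback–Leibler divergence, and TV for the total variation distance. For two signs with means $x$ and $y$, where $|y|\le1/2$,

$$\tfrac12(x-y)^2\le \mathrm{KL}(P_x\|P_y)\le2(x-y)^2. \tag{10}$$

Fix the parameters

$$J=\lceil\log N\rceil,\quad\delta=\frac1{2J},\quad\eta=\frac1{100J^3},\quad\theta=\frac{\sqrt\eta}{2e^2},\quad t_0=\theta\sqrt\eta .$$

For a law $\nu$ on a finite subset of $[0,1]^N$, let $\nu_t=\sum_v\nu(v)P_{tv}$. Call $\nu$ *stable* if

$$\mathrm{KL}(\nu'_\theta\|\nu_\theta)\le\eta\,\mathrm{KL}(\nu'\|\nu)\qquad\text{for every law }\nu'\text{ on the support of }\nu.$$

**Lemma A.3.** *Let $V\in[0,1]^N$ be sub-Gaussian, with finitely many values and mean $u$. It can be coupled with a finitely valued variable $\xi$ so that every conditional law of $V$ given $\xi$ is stable, and*

$$\mathbb E\|\mathbb E[V\mid\xi]-u\|_2^2\le e^{-4}\,\mathbb E\|V-u\|_2^2 .$$

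*Proof.* Let $\mu$ be the law of $V$. Put $F(\nu)=\eta\operatorname{Ent}(\nu)-\operatorname{Ent}(\nu_\theta)$, where Ent is Shannon entropy. For any finite mixture $\nu=\sum_kw_k\nu^k$,

$$\sum_kw_kF(\nu^k)-F(\nu)=\sum_kw_k\big\{\mathrm{KL}(\nu^k_\theta\|\nu_\theta)-\eta\,\mathrm{KL}(\nu^k\|\nu)\big\}. \tag{11}$$

Choose a representation $\mu=\sum_kw_k\nu^k$, with $w_k>0$, that maximises $\sum_kw_kF(\nu^k)$. It exists because the convex hull of the graph of $F$ is compact. Let $\xi$ be the mixture index.

Let $\nu$ be a component, and $\nu'$ a law on its support. For small $x>0$, write $\nu=x\nu'+(1-x)\nu''$; then $\mathrm{KL}(\nu''\|\nu)=O(x^2)$. By maximality, (11) is non-positive for this splitting. Dividing by $x$ and letting $x\to0$ shows that $\nu$ is stable.

Maximality also makes (11) non-negative for the chosen representation of $\mu$. Therefore

$$\eta\sum_kw_k\mathrm{KL}(\nu^k\|\mu)\le\sum_kw_k\mathrm{KL}(\nu^k_\theta\|\mu_\theta)\le\mathbb E\,\mathrm{KL}(P_{\theta V}\|P_{\theta u})\le2\theta^2\,\mathbb E\|V-u\|_2^2 .$$

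The middle inequality holds because replacing the mixture $\mu_\theta$ by $P_{\theta u}$ can only increase the sum, and KL is convex. The last one is (10).

Let $u^k$ be the mean of $\nu^k$. The variational formula for KL and sub-Gaussianity give

$$\langle\lambda,u^k-u\rangle\le\mathrm{KL}(\nu^k\|\mu)+\|\lambda\|_2^2/2 .$$

With $\lambda=u^k-u$, this reads $\|u^k-u\|_2^2\le2\,\mathrm{KL}(\nu^k\|\mu)$. Since $4\theta^2/\eta=e^{-4}$, the lemma follows. ∎

Under a stable law, not even a rare event concerning weak observations can appreciably lower the mean of a coordinate.

**Lemma A.4.** *Let $V$ have a stable law $\nu$ with mean $v$. Given $V$, let $S\sim P_{tV}$, where $t\le t_0$. Let $E$ be an event determined by $S$ and independent randomisation. If $\mathbb P(E)\ge N^{-3}$ and $v_i\ge N^{-3}$, then $\mathbb E[V_i\mid E]\ge(1-\delta)v_i$.*

*Proof.* Given $V$, draw $X\sim P_{\theta V}$. Realise $S$ by keeping each $X_j$ with probability $t/\theta\le\sqrt\eta$, and replacing it by a fair sign otherwise. Then $V\to X\to S\to\mathbb 1_E$ is a Markov chain. Write $\mathcal L$ for laws, and use a tilde for conditioning on $E$. The chain rule gives

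$$\mathrm{KL}(\tilde\nu\|\nu)+\tilde{\mathbb E}\,\mathrm{KL}\big(\tilde{\mathcal L}(S\mid V)\,\|\,P_{tV}\big)\le\log\frac1{\mathbb P(E)}\le3\log N. \tag{12}$$

Condition on $V$. Before conditioning on $E$, the pairs $(X_j,S_j)$ are independent, and

$$\mathbb E[X_j\mid S_j]-\theta V_j=\beta_j(S_j-tV_j),\qquad\beta_j=\frac t\theta\,\frac{\operatorname{Var}X_j}{\operatorname{Var}S_j}\le\sqrt\eta .$$

Conditioning on $E$ does not change the law of $X$ given $(V,S)$. Hence

$$\tilde{\mathbb E}[X_j\mid X_{<j},S_{<j}]-\theta V_j=\beta_j\big(\tilde{\mathbb E}[S_j\mid S_{<j}]-tV_j\big).$$

Apply the chain rule, both sides of (10), and Jensen's inequality. Still conditionally on $V$, we obtain

$$\begin{aligned}\mathrm{KL}\big(\tilde{\mathcal L}(X\mid V)\,\|\,P_{\theta V}\big)&\le2\sum_j\tilde{\mathbb E}\big(\tilde{\mathbb E}[X_j\mid X_{<j}]-\theta V_j\big)^2\\&\le2\eta\sum_j\tilde{\mathbb E}\big(\tilde{\mathbb E}[S_j\mid S_{<j}]-tV_j\big)^2\\&\le4\eta\,\mathrm{KL}\big(\tilde{\mathcal L}(S\mid V)\,\|\,P_{tV}\big).\end{aligned}$$

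Average this over $V\sim\tilde\nu$. By (12), convexity and Pinsker's inequality,

$$\mathrm{TV}(\tilde{\mathcal L}(X),\tilde\nu_\theta)\le\sqrt{6\eta\log N}.$$

By (12), stability and Pinsker's inequality,

$$\mathrm{TV}(\tilde\nu_\theta,\nu_\theta)\le\sqrt{\tfrac32\eta\log N}.$$

Next let $\nu^*$ have density $V_i/v_i\le N^3$ with respect to $\nu$. Then $\mathrm{KL}(\nu^*\|\nu)\le3\log N$, and stability gives

$$\mathrm{TV}(\nu^*_\theta,\nu_\theta)\le\sqrt{\tfrac32\eta\log N}.$$

The functions $\varphi(X)=\mathbb P(E\mid X)/\mathbb P(E)$ and $\chi(X)=\mathbb E[V_i\mid X]/v_i$ are the densities of $\tilde{\mathcal L}(X)$ and $\nu^*_\theta$ with respect to $\nu_\theta$. For non-negative numbers, $\varphi\chi\ge1-(1-\varphi)_+-(1-\chi)_+$. By the Markov property,

$$\frac{\mathbb E[V_i\mid E]}{v_i}=\mathbb E[\varphi\chi]\ge1-\mathrm{TV}(\tilde{\mathcal L}(X),\nu_\theta)-\mathrm{TV}(\nu^*_\theta,\nu_\theta)\ge1-2\sqrt{6\eta\log N}\ge1-\delta.\quad∎$$

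A *sequential thinning* maps a sign vector $S$ to a sign vector $S'$ as follows. For $i=1,\dots,N$ in turn, it sets $S_i'=S_i$ with a probability $q_i$ that depends only on $S'_{<i}$. Otherwise it takes $S'_i$ to be a fresh fair sign.

**Lemma A.5.** *Let $\nu$ be stable with mean $v$, and let $t\le t_0$. There is a sequential thinning that maps $\nu_t$ to a law within total variation distance $N^{-2}$ of $P_{(1-\delta)tv}$.*

*Proof.* Take $V$ and $S$ as in Lemma A.4. Define recursively

$$\hat v_i=\mathbb E[V_i\mid S'_{<i}],\qquad q_i=\min\{1,(1-\delta)v_i/\hat v_i\},$$

with $q_i=1$ if $\hat v_i=0$. Given $V$, the sign $S_i$ is independent of $S'_{<i}$. Therefore

$$\mathbb E[S_i'\mid S'_{<i}]=q_it\hat v_i=t\min\{\hat v_i,(1-\delta)v_i\}.$$

This equals the target mean outside the event $E_i=\{\hat v_i<(1-\delta)v_i\}$. If $E_i$ has positive probability, then $\mathbb E[V_i\mid E_i]<(1-\delta)v_i$. So Lemma A.4 forces $v_i<N^{-3}$ or $\mathbb P(E_i)<N^{-3}$. Coupling one coordinate at a time, the distance to the target law is at most $\sum_iv_i\mathbb P(E_i)\le N^{-2}$. ∎

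We can now prove the theorem. Put $U^{(0)}=U$. For $j=1,\dots,J$, apply Lemma A.3 to $U^{(j-1)}$. Draw $\xi_j$ given $U^{(j-1)}$, using fresh randomness, and set

$$U^{(j)}=\mathbb E[U^{(j-1)}\mid\xi_j].$$

Each $U^{(j)}$ takes finitely many values in $[0,1]^N$, has mean $u$, and is sub-Gaussian by Jensen's inequality. Consequently

$$\mathbb E\|U^{(J)}-u\|_2^2\le Ne^{-4J}\le N^{-3}. \tag{13}$$

Let $t_j=(1-\delta)^jt_0$ and $\kappa=t_J$. Then $t_0/2\le\kappa\le t_0$, which gives the stated bounds on $\kappa$.

Given $U$, draw $S^{(0)}\sim P_{t_0U}$, independently of the $\xi_j$. Obtain $S^{(j)}$ from $S^{(j-1)}$ by the thinning of Lemma A.5, for $t=t_{j-1}$ and for the law of $U^{(j-1)}$ given $\xi_j$.

Call the law of $(U^{(j)},S^{(j)})$ *ideal* if, given $U^{(j)}$, the signs have law $P_{t_jU^{(j)}}$. It is ideal for $j=0$. The passage from $j-1$ to $j$ is a Markov kernel on such pairs. By Lemma A.5, applied conditionally on $\xi_j$, this kernel maps the ideal law to within $N^{-2}$ of the next ideal law. So after $J$ steps the total error is at most $JN^{-2}$.

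Set $S^1=S^{(J)}$. By (13), and since $J\le N/2$,

$$\mathrm{TV}(\mathcal L(S^1),P_{\kappa u})\le JN^{-2}+\tfrac12\mathbb E\|U^{(J)}-u\|_1\le\frac1N .$$

This is property 3.

Finally, let $S_i^0=S_i^1$ if $U_i=0$, and let $S^0_i$ be a fresh fair sign otherwise. Property 2 then holds by construction. To check property 1, condition on $U,\xi_1,\dots,\xi_J$, and reveal the coordinates in increasing order, all layers at once. The retention probabilities at coordinate $i$ are determined by the earlier coordinates. If $U_i=0$, then $S^{(0)}_i$ is a fair sign independent of this past. Each layer keeps its input or replaces it by a fair sign, and the decision does not depend on the input's value. So $S^0_i$ is conditionally fair in every case, which proves property 1. ∎

### A.6. Proof of Proposition 5.1

Let

$$h_*=\max\big\{h_0,\ p^{1/3},\ (p/\sqrt\ell)^{1/(s+3)}\big\},$$

so that $h_*^s\le r_*\le3h_*^s$. A dyadic cube $B$ of side $h\ge h_0$ contains $T=Nh^3$ sites. These split into $T/\ell$ disjoint runs of length $\ell$.

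*Upper bound.* If $h_*\ge1/2$, use $r_F\le2$. Otherwise take a dyadic $h\in[2h_*,4h_*)$, so that $K\ell\le T/8$, and use uniform weights on the observed sites in $B$. The missing sites in $B$ form a disjoint union of at most $K$ runs of length at most $\ell$. There are at most $N^2$ possible runs, so the expected maximal absolute sum of $\sigma$ over a run is at most $C\sqrt{\ell\log N}$. Hence

$$\omega(1_B)\le\frac2T\Big(\sqrt T+CK\sqrt{\ell\log N}\Big)\le Ch^s\sqrt{\log N}.$$

*Lower bound.* Take the dyadic $h=2^{-j}\in(h_*/2,h_*]$. The sequence $\omega_j$ is non-decreasing, so it suffices to show that $\omega_j\ge ch_*^s$.

If $h_*\le2h_0$, some cube of side $h$ has at most $Nh^3$ sites, and (2) gives the claim. Otherwise $h\ge h_0$. If $K\ell\ge T$, a whole cube can be erased, and $\omega_j=1$. This includes the case $h_*=p^{1/3}$.

In the remaining case, $h_*^{s+3}=p/\sqrt\ell$ and $K<T/\ell$. Set $K'=\lceil K/2\rceil$, so that $2K'\le T/\ell$. Among the $T/\ell$ runs of $B$, delete the $K'$ on which $\sigma$ has the smallest sums, breaking ties uniformly at random. The deleted total is at most the sum of the minima of $K'$ disjoint pairs of runs. So its expectation is at most $-cK\sqrt\ell$.

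By symmetry, $\mathbb E[\sigma_i\mid O]$ takes the same value for all observed $i$ in $B$ and all resulting patterns. Since the signs in $B$ have total mean zero, this value is at least $cK\sqrt\ell/T$. For any system of weights, it follows that

$$\mathbb E\max_{O'}|\langle a_{O'},\sigma\rangle|\ge\mathbb E\langle a_O,\sigma\rangle\ge\frac{cK\sqrt\ell}{T}=\frac{cp}{\sqrt\ell\,h^3}\ge ch_*^s.\qquad∎$$
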